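\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

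\title{On the compressibility of tensors with indefinite\\ and nonnormal displacement structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solution of a multidimensional Sylvester equation with a low rank right-hand side is known to be compressible when the coefficient matrices are definite, or normal with well-separated spectra. In this paper, we show that good conditioning alone is enough. For every uniquely solvable equation, we bound the canonical polyadic (CP) rank needed for a relative accuracy $0<\epsilon<1$ in three ways: (1) By pseudospectra, (2) By the condition number $\kappa$, and (3) By the numerical range. For a rank-1 right-hand side, a CP rank of $\cO(\kappa^6\log(2\kappa/\epsilon))$ suffices, whatever the order $d$ and the size of the tensor. The other two bounds are polynomial in $d$ and proportional to an explicit weighted area. For fixed $d$ and small $\epsilon$, they give the worst-case rank, up to a constant factor, among equations whose inverse has norm at most $1$ and whose numerical range lies in any given compact convex set containing the disk $|z|\le 12$. For example, a stable finite difference solution of a separable convection--diffusion--reaction equation on an $n\times n\times n$ grid, with bounded coefficients and a constant source, can be stored with $\cO(n\log n\log(n/\epsilon))$ degrees of freedom, even if the equation is not coercive.
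\end{abstract}

\section{Introduction}\label{sec:intro}
Discretized separable differential equations and several families of structured tensors give rise to the multidimensional Sylvester equation
\begin{equation}\label{eq:syl}
\cL\cX:=\cX\times_1A^{(1)}+\cdots+\cX\times_dA^{(d)}=\cG,\qquad A^{(k)}\in\C^{n_k\times n_k},\quad d\ge2.
\end{equation}
One says that $\cX$ has displacement structure. Since $\cX$ has $n_1\cdots n_d$ entries, solvers for large problems look instead for a low rank tensor $\tilde\cX$ with
\begin{equation}\label{eq:acc}
\|\cX-\tilde\cX\|_F\le\epsilon\|\cX\|_F,\qquad 0<\epsilon<1.
\end{equation}
We ask when a low rank $\cG$ guarantees that such a tensor exists.

Shi and Townsend~\cite{ST}, building on~\cite{BT}, bound the tensor-train and Tucker ranks of $\tilde\cX$ by Zolotarev numbers when the $A^{(k)}$ are normal. For the CP format, they report finding no bound without further ad hoc assumptions~\cite[sec.~4.4]{ST}. The standard CP bounds come from approximating $1/z$ by exponential sums~\cite{BH,DDGS,Gra}, and they need the spectrum of $\cL$ to lie in a half-plane that avoids the origin. That approach cannot cover all equations, because no entire function approximates $1/z$ on a closed curve around the origin. Nonnormality is a second obstacle, since the $A^{(k)}$ may be defective even when $\cL$ is well-conditioned.

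In this paper, we assume only that $\cL$ is invertible. We write $\sigma=1/\|\cL^{-1}\|$ and $\kappa=\|\cL\|/\sigma$, and let $r_\epsilon(\cL)$ be the smallest $r$ for which some sum $\cM$ of $r$ Kronecker products satisfies $\|I-\cM\cL\|\le\epsilon$. The tensor $\tilde\cX=\cM\cG$ then satisfies~\eqref{eq:acc}, and its CP, tensor-train, and multilinear ranks are at most $r_\epsilon(\cL)$ times those of $\cG$. With $C$ and $c$ denoting positive absolute constants, we prove three bounds:
\begin{itemize}
\item \textbf{Pseudospectra:} Every invertible $\cL$ satisfies
\[
r_\epsilon(\cL)\le Cd^5\,\cN(\cL)\log(d\kappa/\epsilon),
\]
where $\cN(\cL)$ measures the area of the pseudospectra of $\cL$ on the smaller side of a line through the origin (see Theorem~\ref{thm:pseudo}). It is $\cO(\log 2\kappa)$ for Hermitian positive definite operators and never exceeds $8\kappa^2$.

\item \textbf{Condition number:} Every invertible $\cL$ satisfies
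\[
r_\epsilon(\cL)\le C\kappa^6\log(2\kappa/\epsilon)
\]
(see Theorem~\ref{thm:cond}). This does not depend on $d$ or on $n_1,\ldots,n_d$. Thus, if $\kappa$ and the CP rank of $\cG$ are bounded, then the cost of storing $\tilde\cX$ is linear in $n_1+\cdots+n_d$.

\item \textbf{Numerical range:} Let $\Omega$ be a compact convex set that contains the disk $|z|\le12$, and let $R=\max_{z\in\Omega}|z|$. If $\|\cL^{-1}\|\le1$ and the numerical range of $\cL$ lies in $\Omega$, then
\[
r_\epsilon(\cL)\le Cd^5\cA(\Omega)\log(dR/\epsilon),
\]
where $\cA(\Omega)$ is a weighted area of the overlap between $\Omega$ and $-\Omega$. For normal coefficients we also have $r_\epsilon(\cL)\le C\cA(\Omega)\log^2(R/\epsilon)$ for all $d$ (see Theorem~\ref{thm:range}). Conversely, for every such $\Omega$ and every $\epsilon\le R^{-24}$, some equation in this class with a rank-1 right-hand side needs rank $c\,\cA(\Omega)\log(1/\epsilon)$ (see Theorem~\ref{thm:lower}).
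\end{itemize}
The lower bound is attained by diagonal coefficients and a single unfolding. For fixed $d$ and small $\epsilon$, therefore, nonnormal coefficients are no worse in the worst case than diagonal ones, and the CP format needs no larger rank than the tensor-train format, up to a constant factor.

For $d=2$, contour integrals and pseudospectra have long been used to study Sylvester equations~\cite{Ros,Var}, and singular value decay for nonnormal coefficients is studied in~\cite{BES,CKS}. For $d\ge3$, the recent analysis in~\cite{Shi} treats nonnormal coefficients in tensor-train format when the numerical ranges are separated. Fourier expansions of $1/x$, such as the one in~\cite{Chi}, apply to Hermitian indefinite operators. Polynomial iterations~\cite{GMSU,KU} cover definite operators of a more general form. The bounds of~\cite{KU} can be applied to the normal equations of~\eqref{eq:syl}, but they then give only algebraic decay of the singular values of the unfoldings. We know of no earlier CP bound that is polynomial in $d$, $\kappa$, and $\log(1/\epsilon)$ for general coefficients.

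Our results concern the existence of approximations. The constructions can involve very large coefficients, and we make no claim about their numerical stability. We have not optimized the powers of $d$. For nonnormal coefficients, the best power of $\kappa$ in a bound that is independent of $d$ lies between $2$ and $6$, and we do not know its value.

\subsection{Tensor notation}
Our conventions for tensors are those of~\cite{ST}, and all ranks are over $\C$. The constants $C$ and $c$ may change from line to line.
\begin{description}
\item[Kronecker products.] The tensor $\cX\times_kB$ is obtained by applying $B$ to every mode-$k$ fiber of $\cX$. We identify $B_1\otimes\cdots\otimes B_d$ with the map $\cX\mapsto\cX\times_1B_1\cdots\times_dB_d$ and call $\cL$ the Kronecker sum of the $A^{(k)}$. The symbol $\|\cdot\|$ denotes the spectral norm. The CP rank of a tensor is the least number of outer products of vectors that sum to it.

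\item[Sets.] The closed unit disk is $\DD$, sums of sets are Minkowski sums, and $S_\delta=S+\delta\DD$.

\item[Numerical ranges.] The set $W(B)=\{v^*Bv:\|v\|=1\}$ is convex, and $\|B\|\le2\max_{z\in W(B)}|z|$. Comparing support functions shows that $W(\cL)=W(A^{(1)})+\cdots+W(A^{(d)})$.

\item[Pseudospectra.] We write $\Lambda_\delta(B)$ for the set of $z$ such that $\|(B-zI)v\|\le\delta$ for some unit vector $v$~\cite{TE}. The definition gives
\begin{equation}\label{eq:ps}
\Lambda_\delta(B)+\eta\DD\subseteq\Lambda_{\delta+\eta}(B),\qquad
\Lambda_\delta(B)\subseteq W(B)_\delta,\qquad
\sum_{k=1}^d\Lambda_\delta(A^{(k)})\subseteq\Lambda_{d\delta}(\cL).
\end{equation}
For the last inclusion, take the outer product of the $d$ unit vectors.
\end{description}

\subsection{Summary of paper}
Section~\ref{sec:tools} develops two tools for separating variables, and section~\ref{sec:upper} proves the three upper bounds. In section~\ref{sec:lower}, we use Zolotarev numbers to prove the lower bound, and we show that the Zolotarev numbers in~\cite{ST} cannot control the CP rank. Section~\ref{sec:examples} applies the results to two differential equations.

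\section{Two tools for separating variables}\label{sec:tools}
The first tool replaces $\cL^{-1}$ by the scalar function $1/(z_1+\cdots+z_d)$. The second writes certain piecewise polynomials as short sums of products of single-variable functions. These functions are discontinuous, which is what allows the spectrum to surround the origin.

\subsection{Cauchy integrals over pseudospectra}
We take a separate Cauchy integral in each mode and apply it to functions that need not be analytic. This amplifies errors by a factor that is exponential in the number of modes. The loss is affordable because our ranks grow only logarithmically with the accuracy. We allow $D$ factors in place of $d$ so that modes can be grouped later.

\begin{lemma}\label{lem:cauchy}
Let $\cL$ be the Kronecker sum of square matrices $B_1,\ldots,B_D$, where $D\ge1$, and suppose that $\sigma\ge2$. There are nonempty compact sets $E_k\subseteq\Lambda_{1/D}(B_k)$ and a linear map $\Phi$ from bounded Borel functions on $\mathbf E=E_1\times\cdots\times E_D$ to operators such that, with $s=z_1+\cdots+z_D$:
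\begin{enumerate}
\item[(a)] On $\mathbf E$ we have $s\in\Lambda_1(\cL)$, and hence $\sigma-1\le|s|\le\|\cL\|+1$.
\item[(b)] The image of $g_1(z_1)\cdots g_D(z_D)$ is a Kronecker product. Its $k$th factor is $g_k(B_k)$ if $g_k$ is entire.
\item[(c)] For every $g$, we have $\|I-\Phi(g)\cL\|\le\|\cL\|\,(6D\|\cL\|)^{2D}\sup_{\mathbf E}|1/s-g|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\delta=1/D$ and tile $\C$ by closed squares of side $\delta/3$. Let $E_k$ be the union of the squares that meet $\Lambda_{\delta/2}(B_k)$. As $1/2+\sqrt2/3<1$, we have $E_k\subseteq\Lambda_\delta(B_k)$, and (a) follows from~\eqref{eq:ps}.

The set $\Lambda_{\delta/2}(B_k)$ lies in the interior of $E_k$, so $Y_k=(z_kI-B_k)^{-1}$ has norm at most $2/\delta$ for $z_k\in\partial E_k$. Orient $\partial E_k$ positively and define
\[
\Phi(g)=\frac1{(2\pi i)^D}\int_{\partial E_1}\!\cdots\int_{\partial E_D}g(z_1,\ldots,z_D)\,Y_1\otimes\cdots\otimes Y_D\,dz_D\cdots dz_1.
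\]
Fubini's theorem and Cauchy's formula give (b), and in particular $\Phi(1)=I$.

Since $Y_kB_k=z_kY_k-I$, we have
\[
\frac1s(Y_1\otimes\cdots\otimes Y_D)\cL=Y_1\otimes\cdots\otimes Y_D-\frac1s\sum_{k=1}^DY_1\otimes\cdots\otimes Y_{k-1}\otimes I\otimes Y_{k+1}\otimes\cdots\otimes Y_D.
\]
The $k$th term of the sum depends on $z_k$ only through $1/s$. By (a), this function is analytic near $E_k$ when the other variables are fixed, so the term integrates to zero. Hence $\Phi(1/s)\cL=I$.

Finally, $W(B_k)$ has diameter at most $2\|\cL\|$, so $E_k$ lies in a square of side $w=2\|\cL\|+2\delta\le3\|\cL\|$. It consists of at most $9w^2/\delta^2$ tiles, and $\partial E_k$ has length at most $12w^2/\delta$. Thus
\[
\frac1{2\pi}\int_{\partial E_k}\|Y_k\|\,|dz_k|\le\frac{12w^2}{\pi\delta^2}\le(6D\|\cL\|)^2.
\]
Applying this to $I-\Phi(g)\cL=\Phi(1/s-g)\cL$ proves (c).
\end{proof}

\subsection{Functions of rounded sums}
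Let $\mathbf E$ and $s$ be as above. Suppose that each $\nu_k:E_k\to\R^q$ is a Borel function with finitely many values, and put $\nu=\nu_1(z_1)+\cdots+\nu_D(z_D)$. In our applications, $\nu_k$ rounds $z_k$ to one or two grids. If $\lambda$ is a linear functional on $\R^q$ and $\beta\in\R$, then
\begin{equation}\label{eq:atom}
e^{\lambda(\nu)+\beta s}=\prod_{k=1}^De^{\lambda(\nu_k(z_k))+\beta z_k}
\end{equation}
is a product of single-variable functions. The next lemma uses interpolation and degeneration, which are familiar devices for bounding tensor rank~\cite{AFT,BM,BCS}. It counts only those values of $\nu$ that lie in a half-space.

\begin{lemma}\label{lem:interp}
Let $\ell$ be a linear functional on $\R^q$, possibly zero, and let $\tau\in\R$. Let $P$ be the set of values $v$ taken by $\nu$ on $\mathbf E$ for which $\ell(v)\le\tau$. If
\[
g=\sum_{m=0}^{p-1}c_m(\nu)s^m,\qquad c_m(v)=0\ \text{ for } v\notin P,
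\]
then $g$ is a uniform limit on $\mathbf E$ of linear combinations of at most $p|P|$ functions of the form~\eqref{eq:atom}.
\end{lemma}
\begin{proof}
Choose a linear functional $\theta$ that is injective on $P$. For $v\in P$, let $\pi_v$ be the polynomial of degree less than $|P|$ that is $1$ at $e^{\theta(v)}$ and $0$ at $e^{\theta(w)}$ for all other $w\in P$. As $t\to\infty$, the function $e^{-t\ell(\nu-v)}\pi_v(e^{\theta(\nu)})$ tends uniformly to the indicator of $\{\nu=v\}$. Indeed, the two agree when $\nu\in P$, and $\ell(\nu-v)>0$ at the finitely many other values of $\nu$. Also, $t(e^{s/t}-1)\to s$ uniformly. Therefore, $g$ is the uniform limit of
\[
\sum_{v\in P}\sum_{m=0}^{p-1}c_m(v)\,e^{-t\ell(\nu-v)}\,\pi_v(e^{\theta(\nu)})\,t^m(e^{s/t}-1)^m.
\]
For each $t$, this is a linear combination of the functions $\exp(-t\ell(\nu)+a\theta(\nu)+bs/t)$ with integers $0\le a<|P|$ and $0\le b<p$.
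\end{proof}

\section{Tensors with displacement structure}\label{sec:upper}
We now derive the upper bounds. Multiplying $\cL$ by a nonzero scalar changes neither $r_\epsilon(\cL)$ nor $\kappa$, so we may normalize $\sigma$ as we please.

\subsection{Compressibility in terms of pseudospectra}
For a compact set $S\subset\C$, let
\[
\dep(S)=\min_{|u|=1}\area\{z\in S:\re(uz)\le0\}.
\]
This is the half-space depth of the origin in $S$. It vanishes if $S$ lies on one side of a line through the origin.

\begin{definition}
For an invertible Kronecker sum $\cL$, we set
\[
\cN(\cL)=\int_\sigma^{2\|\cL\|}\dep(\Lambda_\delta(\cL))\,\frac{d\delta}{\delta^3}.
\]
\end{definition}

This quantity is invariant under scaling. For $\sigma\le\delta\le2\|\cL\|$ we have $(\delta-\sigma)\DD\subseteq\Lambda_\delta(\cL)\subseteq3\|\cL\|\DD$, and so
\begin{equation}\label{eq:Nrange}
\tfrac1{10}\le\cN(\cL)\le8\kappa^2.
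\end{equation}
If $\cL$ is Hermitian positive definite, then $\dep(\Lambda_\delta(\cL))\le\pi\delta^2/2$ and $\cN(\cL)\le\frac\pi2\log2\kappa$.

\begin{theorem}\label{thm:pseudo}
Let $A^{(1)},\ldots,A^{(d)}$ be any square matrices whose Kronecker sum $\cL$ is invertible. Then, for $0<\epsilon<1$,
\[
r_\epsilon(\cL)\le Cd^4\,\cN(\cL)\bigl(\log(1/\epsilon)+d\log(d\kappa)\bigr).
\]
\end{theorem}
\begin{proof}
Scale so that $\sigma=2$ and apply Lemma~\ref{lem:cauchy} with $B_k=A^{(k)}$. Then $\|\cL\|=2\kappa$, and $1\le|s|\le3\kappa$ on $\mathbf E$.

\emph{A partition by scale.} For $j\ge0$, put $h_j=2^j/(12d)$. Round the real and imaginary parts of each $z_k$ down to multiples of $h_j$, and let $s_j$ be the sum of the $d$ rounded numbers. Then $|s-s_j|\le2^j/8$. Let $\chi_j$ be the indicator of $\{|s_j|\le\frac342^j\}$, so that
\[
\chi_j=1\ \Longrightarrow\ |s|\le\tfrac782^j,\qquad\qquad
\chi_j=0\ \Longrightarrow\ |s|>\tfrac582^j.
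\]
With $J=\lceil\log_2(5\kappa)\rceil$, it follows that $0=\chi_0\le\chi_1\le\cdots\le\chi_J=1$. At each point of $\mathbf E$, exactly one of the differences $\chi_{j+1}-\chi_j$ with $0\le j<J$ equals $1$, and the rest vanish. For that value of $j$,
\begin{equation}\label{eq:shell}
\tfrac342^j<|s_j|\le\tfrac782^{j+1}+\tfrac182^j<2^{j+1}.
\end{equation}
For an integer $p\ge1$, define
\[
g_j=(\chi_{j+1}-\chi_j)\sum_{m=0}^{p-1}\frac{(s_j-s)^m}{s_j^{m+1}},
\]
with $g_j=0$ wherever the first factor vanishes. The geometric sum differs from $1/s$ by $s^{-1}((s_j-s)/s_j)^p$, and so~\eqref{eq:shell} gives
\begin{equation}\label{eq:scalarerr}
\sup_{\mathbf E}\Bigl|\frac1s-\sum_{j=0}^{J-1}g_j\Bigr|\le6^{-p}.
\end{equation}

\emph{The cost of one scale.} The function $g_j$ is a polynomial in $s$ of degree less than $p$, whose coefficients depend only on $\nu=(s_j,s_{j+1})\in\R^4$. Put $\delta_j=5\cdot2^j$, and let $u$ attain the minimum that defines $\dep(\Lambda_{\delta_j}(\cL))$. By~\eqref{eq:shell}, Lemma~\ref{lem:interp} applies with $\ell(\nu)=\re(us_j)$ and $\tau=2^{j+1}$. We count the resulting set $P_j$.

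To each value $v$ of $s_j$ with $\re(uv)\le2^{j+1}$, attach the open axis-parallel square of side $h_j$ centered at $v-3\cdot2^j\bar u$. These squares are disjoint and lie in the half-plane $\re(uz)\le0$. All of their points are within $4\cdot2^j$ of $\Lambda_1(\cL)$, and hence in $\Lambda_{\delta_j}(\cL)$. There are therefore at most $\dep(\Lambda_{\delta_j}(\cL))/h_j^2$ such values. The real and imaginary parts of $s_j-s_{j+1}$ belong to $\{0,h_j,\ldots,dh_j\}$. Since the depth increases with $\delta$, we find that
\[
|P_j|\le(d+1)^2\,\frac{\dep(\Lambda_{\delta_j}(\cL))}{h_j^2}\le Cd^4\int_{\delta_j}^{2\delta_j}\dep(\Lambda_\delta(\cL))\,\frac{d\delta}{\delta^3}.
\]

\emph{The total cost.} The intervals $(\delta_j,2\delta_j)$ with $0\le j<J$ are disjoint and lie in $[2,50\kappa]$. The integral over $[2,4\kappa]$ is $\cN(\cL)$. The integral over $[4\kappa,50\kappa]$ is at most $C$, because $\Lambda_\delta(\cL)\subseteq2\delta\DD$ there. By~\eqref{eq:Nrange}, $\sum_j|P_j|\le Cd^4\cN(\cL)$.

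By~\eqref{eq:scalarerr} and Lemma~\ref{lem:interp}, some combination $g$ of $Cd^4\cN(\cL)p$ functions of the form~\eqref{eq:atom} is within $2\cdot6^{-p}$ of $1/s$. The operator $\Phi(g)$ is a sum of that many Kronecker products, and
\[
\|I-\Phi(g)\cL\|\le4\kappa(12d\kappa)^{2d}\,6^{-p}.
\]
This is at most $\epsilon$ for some $p\le C(\log(1/\epsilon)+d\log(d\kappa))$.
\end{proof}

\subsection{Compressibility in terms of the condition number}
To remove the dependence on $d$, we merge the modes whose numerical ranges are small compared to $\sigma$. This leaves $\cO(\kappa)$ blocks. We may not round the variable of a merged block, as a general function of a Kronecker sum is not a Kronecker product. Instead, we use the fact that a sum of small sets is almost convex. The Shapley--Folkman lemma~\cite{Starr} states that for nonempty sets $S_1,\ldots,S_m\subset\R^2$, each point of $\operatorname{conv}(S_1+\cdots+S_m)$ is a sum of points $x_b\in\operatorname{conv}(S_b)$, with $x_b\in S_b$ for all but at most two indices $b$.

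\begin{theorem}\label{thm:cond}
Let $A^{(1)},\ldots,A^{(d)}$ be any square matrices whose Kronecker sum $\cL$ is invertible. Then, for $0<\epsilon<1$,
\[
r_\epsilon(\cL)\le C\kappa^5\bigl(\log(1/\epsilon)+\kappa\log2\kappa\bigr).
\]
\end{theorem}
\begin{proof}
Scale so that $\sigma=12$, and let $\rho_k$ be the diameter of $W(A^{(k)})$. A diameter is at most the sum of the horizontal and vertical widths, and widths add under Minkowski sums. Hence $\sum_k\rho_k\le4\|\cL\|=48\kappa$.

Each mode with $\rho_k>1$ forms a \emph{large} block by itself. Collect the other modes into \emph{small} blocks, closing a block as soon as its diameters sum to at least $1$. In each small block the diameters sum to at most $2$, and the total number of blocks is $D\le48\kappa+1$. Let $B_b$ be the Kronecker sum of the matrices in block $b$. After reordering the modes, we apply Lemma~\ref{lem:cauchy} to $B_1,\ldots,B_D$. On $\mathbf E$, we have $11\le|s|\le13\kappa$.

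For a small block, $E_b\subseteq W(B_b)_{1/D}$ has diameter at most $4$. Let $S$ be the sum of these sets and $Q=\operatorname{conv}(S)$, where an empty sum is zero. By the Shapley--Folkman lemma, $Q\subseteq S+8\DD$.

For each large block, round the real and imaginary parts of $z_b$ down to multiples of $1/(2D)$, and let $\nu$ be the sum of the rounded numbers. It is within $1$ of the sum of the large variables. Its values therefore lie in a disk of radius $14\kappa$, and there are at most $CD^2\kappa^2\le C\kappa^4$ of them.

Fix a value $v$ of $\nu$. Whenever $\nu=v$, the number $s$ lies in the compact convex set $v+Q+\DD$. Every point of this set is within $1+8+1=10$ of a value of $s$, and so has modulus at least $1$. By convexity, there is a number $u_v$ with $|u_v|=1$ such that
\[
\re(u_vs)\ge1\qquad\text{whenever }\nu=v.
\]
For $T\ge1$ and $p=\lceil13e^2\kappa T\rceil$, truncate the Taylor series of $(1-e^{-Tu_\nu s})/s$ to obtain
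\[
g=-\sum_{m=1}^p\frac{(-Tu_\nu)^m}{m!}\,s^{m-1},\qquad
\Bigl|\frac1s-g\Bigr|\le e^{-T}+\sum_{m>p}\frac{(13\kappa T)^m}{m!}\le2e^{-T}.
\]
The last step uses $m!\ge(m/e)^m$. By Lemma~\ref{lem:interp} with $\ell=0$ and $\tau=0$, some combination $\tilde g$ of $C\kappa^4p\le C\kappa^5T$ functions of the form~\eqref{eq:atom} is within $3e^{-T}$ of $1/s$.

We have $\nu_b=0$ for a small block, so its factor in~\eqref{eq:atom} is the entire function $e^{\beta z_b}$. The map $\Phi$ sends this factor to $e^{\beta B_b}$, which is the Kronecker product of the matrices $e^{\beta A^{(k)}}$ in the block. Thus $\Phi(\tilde g)$ is a sum of $C\kappa^5T$ Kronecker products with respect to the original $d$ modes, and
\[
\|I-\Phi(\tilde g)\cL\|\le36\kappa(72D\kappa)^{2D}e^{-T}.
\]
This is at most $\epsilon$ for some $T\le C(\log(1/\epsilon)+\kappa\log2\kappa)$.
\end{proof}

\subsection{Compressibility in terms of the numerical range}\label{sec:range}
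In applications, one often knows a stability bound and an enclosure of the numerical range, and little else.

\begin{definition}\label{def:class}
Let $\Omega$ be a compact convex set with $12\DD\subseteq\Omega$, and let $R=\max_{z\in\Omega}|z|$. We write $\cS_d(\Omega)$ for the class of Kronecker sums $\cL$ of $d$ matrices, of any sizes, with $W(\cL)\subseteq\Omega$ and $\|\cL^{-1}\|\le1$. We set
\[
\cA(\Omega)=\int_1^R\area\bigl(\Omega_\delta\cap(-\Omega_\delta)\bigr)\,\frac{d\delta}{\delta^3}.
\]
\end{definition}

After scaling, every invertible Kronecker sum belongs to such a class. We always have $\pi\log R\le\cA(\Omega)\le2\pi R^2$. The link between $\cA$ and $\cN$ is a planar form of the classical comparison between caps and Macbeath regions~\cite{BL}, which we prove in the form that we need.

\begin{lemma}\label{lem:cap}
Let $S$ be a compact convex set containing $\DD$. After a rotation about the origin, there are real numbers $h,b\ge1$ and $|m|\le3b$ such that $hb\le\area(S\cap(-S))$ and every $x+iy\in S$ satisfies
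\begin{equation}\label{eq:cap}
x\ge-h,\qquad|y-mx|\le b\,(1+2|x|/h).
\end{equation}
In particular, $\dep(S)\le4\area(S\cap(-S))$.
\end{lemma}
\begin{proof}
By the intermediate value theorem, some chord of $S$ has its midpoint at $0$. Rotate so that this chord is $[-ib,ib]$ and the real parts of the points of $S$ fill an interval $[-h,h']$ with $h\le h'$. Choose $q_\pm\in S$ with real parts $\pm h$. Their midpoint $q_0$ lies on the chord, so $-q_0\in S$. Hence $S$ contains the two points $(q_\pm-q_0)/2$, which we write as $\pm\frac h2(1+im)$. Together with $\pm ib$, they span a parallelogram of area $hb$ in $S\cap(-S)$.

Join $x+iy\in S$ to whichever of $\pm\frac h2(1+im)$ lies across the imaginary axis. The segment meets the axis at height $(y-mx)/(1+2|x|/h)$, and this must lie in $[-b,b]$. This proves~\eqref{eq:cap}, and taking $x+iy=1$ gives $|m|\le3b$. By~\eqref{eq:cap}, the part of $S$ with $x\le0$ has area at most $4hb$.
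\end{proof}

\begin{theorem}\label{thm:range}
Let $\Omega$ be as in Definition~\ref{def:class}, let $\cL\in\cS_d(\Omega)$, and let $0<\epsilon<1$. Then
\[
r_\epsilon(\cL)\le Cd^5\cA(\Omega)\log(dR/\epsilon).
\]
If $A^{(1)},\ldots,A^{(d)}$ are normal, then also $r_\epsilon(\cL)\le C\cA(\Omega)\log^2(R/\epsilon)$.
\end{theorem}
\begin{proof}
We have $\sigma\ge1$, $\|\cL\|\le2R$, and $\Lambda_\delta(\cL)\subseteq\Omega_\delta$. Using Lemma~\ref{lem:cap} for $\delta\le R$ and $\Omega_\delta\subseteq2\delta\DD$ for $R\le\delta\le4R$, we find that $\cN(\cL)\le4\cA(\Omega)+2\pi\log4\le6\cA(\Omega)$. The first bound now follows from Theorem~\ref{thm:pseudo}.

Suppose that the coefficients are normal. Write $z=x+iy$, and call $e^{\alpha x+\beta y}$ with $\alpha,\beta\in\C$ an \emph{exponential}. A Kronecker product of unitary matrices diagonalizes $\cL$, so every exponential of $\cL$ is a Kronecker product. Let $L=C_0\log(R/\epsilon)$ for a large absolute constant $C_0$. It suffices to approximate $1/z$ on $\{z\in\Omega:|z|\ge1\}$, with error $Ce^{-L}$, by a combination of $C\cA(\Omega)L^2$ exponentials.

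\emph{A splitting by scale.} Put $J=\lfloor\log_2R\rfloor$ and
\[
f(z)=\frac{e^{-L|z|^2/4}-e^{-L|z|^2}}{z}=L\bar z\int_{1/4}^1e^{-tL|z|^2}\,dt.
\]
Telescoping gives
\[
\frac1z=\frac{e^{-L|z|^2}}z+\sum_{j=0}^{J-1}2^{-j}f(2^{-j}z)+\frac{1-e^{-L|z|^2/4^J}}z.
\]
The first term has modulus at most $e^{-L}$. Since $L|z|^2/4^J\le4L$, Taylor expansion shows that the last term is within $e^{-L}$ of a polynomial of degree $\cO(L)$ in $x$ and $y$. On replacing $x$ by $t(e^{x/t}-1)$, and likewise $y$, we see that this polynomial is a uniform limit of combinations of $\cO(L^2)$ exponentials.

For the $j$th term of the sum, let $S=2^{-j}\Omega+\DD$. The areas of the sets $S\cap(-S)$ add up over $j$ to at most $\frac83\cA(\Omega)$. Apply Lemma~\ref{lem:cap} to $S$, noting that a rotation only multiplies $f$ by a constant of modulus $1$. It remains to approximate $f$ on $S$, with error $Ce^{-L}$, by $ChbL^2$ exponentials.

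\emph{Periodization.} Put $g(z)=e^{Lx/h}f(z)$. Both $|f|$ and $|g|$ are at most $L|z|e^{L|z|-L|z|^2/4}\le e^{L(9-|z|)}$. Let $\Gamma$ be the lattice generated by $30h(1+im)$ and $100ib$, and set $G(z)=\sum_{\gamma\in\Gamma}g(z+\gamma)$. Points of $\Gamma$ are at least $30$ apart, so $\sum_\gamma e^{-|z+\gamma|}\le C$ and $|G|\le Ce^{9L}$. We claim that
\[
|f(z)-e^{-Lx/h}G(z)|\le Ce^{-L},\qquad z\in S.
\]
If $x\ge10h$, then both terms are at most $Ce^{-L}$. Otherwise,~\eqref{eq:cap} gives $|y-mx|\le21b$. For $\gamma\ne0$, the point $x'+iy'=z+\gamma$ then satisfies $|x'|\ge20h$ or $|y'-mx'|\ge79b$. As $|y'-mx'|\le4b|z+\gamma|$, we have $|z+\gamma|\ge19$ in both cases. The terms of $G$ with $\gamma\neq0$ thus sum to at most $Ce^{-10L}$ in modulus. The claim follows because $e^{-Lx/h}\le e^L$ on $S$.

\emph{Truncation.} By Poisson summation, $G(z)=(3000hb)^{-1}\sum_\xi\hat g(\xi)e^{i(\xi_1x+\xi_2y)}$, where the sum is over
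\[
\xi_2\in\tfrac{2\pi}{100b}\Z,\qquad\xi_1+m\xi_2\in\tfrac{2\pi}{30h}\Z.
\]
Each unit square contains at most $Chb$ of these frequencies. The Fourier transform of a Gaussian gives $|\hat g(\xi)|\le C(1+|\xi|)e^{L-|\xi|^2/(4L)}$. Dropping the terms with $|\xi|>16L$ therefore changes $G$ by at most $Ce^{-2L}$, and changes $e^{-Lx/h}G$ on $S$ by at most $Ce^{-L}$. What is left of $e^{-Lx/h}G$ is a combination of at most $ChbL^2$ exponentials.
\end{proof}

The quantity $\cA(\Omega)$ is easy to estimate for simple sets. We record three cases, with $\asymp$ denoting equality up to absolute constant factors.

\subsubsection*{Intervals}
If $\Omega=[-a,b]+12\DD$ with $0\le a\le b$, then $\Omega_\delta\cap(-\Omega_\delta)=[-a,a]+(12+\delta)\DD$. Hence
\begin{equation}\label{eq:interval}
\cA(\Omega)\asymp a+\log(2+b).
\end{equation}

\subsubsection*{Sectors}
If $\Omega=\{x+iy:|y|\le x+a,\ x\le b\}$ with $17\le a\le b$, then the overlap has area $\asymp a^2+\delta^2$. Hence $\cA(\Omega)\asymp a^2+\log b$.

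\subsubsection*{Disks}
If $\Omega=R\DD$, then $\cA(\Omega)\asymp R^2$. Scaling to $\sigma=1$ and taking $R=\max\{12,\kappa\}$ shows that $r_\epsilon(\cL)\le C\kappa^2\log^2(2\kappa/\epsilon)$ for normal coefficients and all $d$.

\section{Zolotarev numbers and lower bounds}\label{sec:lower}
For disjoint compact sets $E,F\subset\C$, the Zolotarev number is
\[
Z_k(E,F)=\inf_r\frac{\max_E|r|}{\min_F|r|},
\]
where $r$ ranges over the nonzero rational functions of degree at most $k$. These numbers give upper bounds on ranks in~\cite{BT,ST}. Here, we use them to obtain a lower bound.

\subsection{The worst case for a given numerical range}
We fill copies of $\Omega$ and $-\Omega$ with interlacing stripes and show that no rational function of low degree separates them. The proof draws on pointwise Hardy inequalities~\cite{Haj}, Gonchar's capacity bound~\cite{Gon}, and the maximal volume principle~\cite{GT}. We include the arguments in full.

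\begin{theorem}\label{thm:lower}
Let $\Omega$ be as in Definition~\ref{def:class}, let $d\ge2$, and let $0<\epsilon\le R^{-24}$. There is an equation~\eqref{eq:syl} with $\cL\in\cS_d(\Omega)$, diagonal coefficients, and a rank-1 right-hand side for which every $\tilde\cX$ satisfying~\eqref{eq:acc} has a first unfolding of rank at least $c\,\cA(\Omega)\log(1/\epsilon)$. The same lower bound therefore holds for the CP rank of $\tilde\cX$ and for $r_\epsilon(\cL)$.
\end{theorem}
\begin{proof}
Write $\cA=\cA(\Omega)$ and $V=\Omega/4$, so that $V+3\DD\subseteq\Omega/2$. Define
\[
E=\{z\in V+3\DD:\re z\in4\Z+[0,1]\},\qquad
F=\{z\in-V+3\DD:\re z\in4\Z+[2,3]\}.
\]
For $x\in E$ and $y\in F$, we have $x-y\in\Omega$ and $1\le|x-y|\le R$.

\emph{An energy bound.} We first show that every locally Lipschitz function $\phi:\C\to\R$ with $\phi=0$ on $E$ and $\phi=1$ on $F$ satisfies
\begin{equation}\label{eq:energy}
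\int_\C|\nabla\phi|^2\ge c\,\cA.
\end{equation}
Let $\rho(z)=\max\{1,\dist(z,V),\dist(z,-V)\}$ and $U=\{\rho\le R/4\}$. If $z\in V_t\cap(-V_t)$ with $1/4\le t\le R/4$, then $z\in U$ and $t\ge\rho(z)/4$. Substituting $\delta=4t$ and using Fubini's theorem gives
\begin{equation}\label{eq:Arho}
\cA=\int_{1/4}^{R/4}\area\bigl(V_t\cap(-V_t)\bigr)\,\frac{dt}{t^3}\le8\int_U\rho^{-2}.
\end{equation}

Fix $z\in U$, put $\rho=\rho(z)$, and let $B$ be the disk of radius $5\rho$ about $z$. The diameter of $V$ is at least $\rho$, so $V$ contains a segment of length $\rho/2$ that starts at the point of $V$ nearest to $z$. Mark at least $\rho/12$ points on this segment, spaced $6$ apart. Within distance $5/2$ of each marked point, $E$ contains a disk of diameter $1$. These disks lie within $4\rho$ of $z$, and their projections onto the line of the segment are disjoint.

Let $S$ be the union of the chords of $B$ that are perpendicular to the segment and meet one of these disks. Each chord has length between $6\rho$ and $10\rho$, and $\phi$ vanishes somewhere on it. Hence
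\[
\area(S)\ge\rho^2/2,\qquad\int_S|\phi|\le10\rho\int_B|\nabla\phi|.
\]
The mean $\phi_B$ of $\phi$ over $B$ obeys the Poincar\'e inequality $\int_B|\phi-\phi_B|\le C\rho\int_B|\nabla\phi|$. Together, these bounds give $|\phi_B|\le C\rho^{-1}\int_B|\nabla\phi|$. The same argument with $-V$, $F$, and $1-\phi$ gives the same bound on $|1-\phi_B|$. Adding the two shows that $1/\rho(z)$ is at most $C$ times the Hardy--Littlewood maximal function of $|\nabla\phi|$ at $z$. The maximal operator is bounded on $L^2$, so~\eqref{eq:Arho} implies~\eqref{eq:energy}.

\emph{A bound on Zolotarev numbers.} Let $r$ have degree at most $k$, and suppose that $a=\max_E|r|$ is less than $b=\min_F|r|$. As $E$ and $F$ are infinite, $0<a<b<\infty$. Let $\phi$ be $\log(|r|/a)/\log(b/a)$, clipped to $[0,1]$. Since $r$ takes each value at most $k$ times,
\[
\int_\C|\nabla\phi|^2=\frac1{\log^2(b/a)}\int_{a<|r|<b}\Bigl|\frac{r'}{r}\Bigr|^2\le\frac{2\pi k}{\log(b/a)}.
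\]
By~\eqref{eq:energy}, there is an absolute constant $C_1\ge1$ with $Z_k:=Z_k(E,F)\ge e^{-C_1k/\cA}$.

\emph{A Cauchy matrix.} Let $\Delta_k>0$ be the maximum of $|\det[1/(x_i-y_j)]_{i,j=1}^k|$ over $x_i\in E$ and $y_j\in F$, with $\Delta_0=1$. Take maximizing points and put $r(z)=\prod_i(z-x_i)/(z-y_i)$. By Cauchy's determinant formula, adjoining $x\in E$ and $y\in F$ multiplies the modulus of the determinant by $|r(x)|/(|r(y)|\,|x-y|)$. Therefore, $\Delta_{k+1}\ge Z_k\Delta_k/R$.

Now let $X=[1/(x_i-y_j)]$ be a matrix of size $k+1$ that attains $\Delta_{k+1}$. Its entries have modulus at most $1$. By Cramer's rule, those of $X^{-1}$ have modulus at most $\Delta_k/\Delta_{k+1}\le R/Z_k$. Thus
\[
\frac{\sigma_{\min}(X)}{\|X\|_F}\ge\frac{Z_k}{(k+1)^2R}.
\]
Choose $k=\lfloor\cA\log(1/\epsilon)/(2C_1)\rfloor$, so that $Z_k\ge\epsilon^{1/2}$ and $k+1\le7R^2\log(1/\epsilon)$. With $t=\epsilon^{-1/24}\ge R\ge12$, we have $(k+1)^2R\le49\cdot24^2\,t^7<t^{12}=\epsilon^{-1/2}$. Hence $\sigma_{\min}(X)>\epsilon\|X\|_F$.

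Take $A^{(1)}=\diag(x_i)$ and $A^{(2)}=\diag(-y_j)$, let the other coefficients be zero, and let $\cG$ be the tensor of ones. Then $\cL\in\cS_d(\Omega)$, and the first unfolding of $\cX$ consists of copies of $X$ placed side by side. Its singular values are a common multiple of those of $X$, so~\eqref{eq:acc} forces a rank of at least $k+1$.
\end{proof}

For fixed $d$ and $\epsilon\le R^{-24}$, Theorems~\ref{thm:range} and~\ref{thm:lower} show that the largest CP rank required in the class $\cS_d(\Omega)$, with a rank-1 right-hand side, is of exact order $\cA(\Omega)\log(1/\epsilon)$. The implied constants do not depend on $\Omega$. When $\Omega=R\DD$, the example has $\kappa\le R$. The worst case over all equations with $\kappa\le R$ is therefore of order $R^2\log(1/\epsilon)$.

\subsection{Zolotarev numbers and the CP format}
The tensor-train bound in~\cite{ST} uses the Zolotarev numbers of $d-1$ pairs of sets. The smallest admissible pair $(E_k,F_k)$ consists of the sum of the spectra of $A^{(1)},\ldots,A^{(k)}$ and the negative of the sum of the remaining spectra. These numbers can all be tiny while the CP rank is exponentially large, so a CP bound has to use other information.

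\begin{proposition}\label{prop:nogo}
For every $d=2m$ and $\eta>0$, there is a uniquely solvable equation~\eqref{eq:syl} with real diagonal $2\times2$ coefficients and a rank-1 right-hand side such that $Z_3(E_k,F_k)\le\eta$ for $1\le k<d$, while~\eqref{eq:acc} with $\epsilon=1/2$ requires a CP rank of at least $2^{m-1}$.
\end{proposition}
\begin{proof}
Let $N\ge4$ be an integer and $0<\theta\le1/2$. Take $A^{(2j-1)}=\diag(0,N^j)$ and $A^{(2j)}=\diag(0,-N^j)$, and then add $\theta I$ to $A^{(1)}$. The eigenvalues of $\cL$ lie in $\theta+\Z$, so $\cL$ is invertible. For $k\in\{2j-1,2j\}$, the set $E_k-\theta$ consists of integers of modulus at most $2N^j$. The set $F_k$ consists of integers that equal $0$ or $N^j$, or have modulus at least $N^{j+1}/2$. The function
\[
r(z)=(z-\theta)\cdot\frac{z-\theta}{z}\cdot\frac{z-\theta-N^j}{z-N^j}
\]
has modulus at most $8N^j$ on $E_k$ and at least $N^{j+1}/16$ on $F_k$. Hence $Z_3(E_k,F_k)\le128/N$ for every $\theta$, and we choose $N\ge128/\eta$.

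Let $\cG$ be the tensor of ones, and flatten $\theta\cX$ with the odd modes as rows and the even modes as columns. As $\theta\to0$, this matrix tends to the identity of size $2^m$. A matrix of rank less than $2^{m-1}$ approximates the identity with a relative error greater than $1/\sqrt2$, so the claim holds for small $\theta$.
\end{proof}

\section{Worked examples}\label{sec:examples}
We close with two discretized equations that need not be coercive: (1) A Helmholtz equation, whose coefficient matrices are Hermitian, and (2) A convection--diffusion--reaction equation, whose coefficient matrices are in general nonnormal.

\subsection{The Helmholtz equation in $d$ dimensions}
Consider $-\nabla^2u-\omega^2u=f$ on $[0,\pi]^d$ with zero Dirichlet conditions, where $f$ is a product of single-variable functions. A sine expansion with $n$ terms in each variable gives~\eqref{eq:syl} with a rank-1 right-hand side and
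\[
A^{(k)}=\diag(1,4,\ldots,n^2)-\frac{\omega^2}{d}I.
\]
Suppose that $0<\omega^2\le dn^2$ and $\omega^2\in\frac12+\Z$. The eigenvalues of $2\cL$ are then odd integers in $[-2\omega^2,2dn^2]$. By Theorem~\ref{thm:range} and~\eqref{eq:interval}, accuracy~\eqref{eq:acc} is attained with a CP rank of at most
\[
C\bigl(\omega^2+\log(dn)\bigr)\log^2(dn/\epsilon).
\]
The power of $\omega$ is the same in every dimension. In contrast, for fixed $d$ and $n\ge\omega$, the number of negative eigenvalues grows like $\omega^d$.

\subsection{A noncoercive convection--diffusion--reaction equation}
Consider
\[
-\nabla^2u+\sum_{k=1}^d\Bigl(\beta_k(x_k)\frac{\partial u}{\partial x_k}+q_k(x_k)u\Bigr)=1\quad\text{on }[-1,1]^d
\]
with zero Dirichlet conditions, where the complex coefficients satisfy $|\beta_k|\le\beta$ and $|q_k|\le\mu$. Central differences with spacing $2/n$ give~\eqref{eq:syl} with tridiagonal matrices $A^{(k)}$, and $\cG$ is the tensor of ones.

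Let $v$ be a unit vector, extended by zero to the boundary, and let $t$ be the Euclidean norm of its forward difference quotients. Summation by parts gives $z:=v^*A^{(k)}v=t^2+\zeta$ with $|\zeta|\le\beta t+\mu$. Hence
\[
\re z-|\im z|\ge t^2-\sqrt2(\beta t+\mu)\ge-\beta^2/2-\sqrt2\mu.
\]
With $\gamma=d(\beta^2/2+\sqrt2\mu)$, it follows from~\eqref{eq:ps} that $\Lambda_\delta(\cL)$ lies in the sector $|\im z|\le\re z+\gamma+\sqrt2\delta$. The part of this sector in the left half-plane has area at most $2\gamma^2+4\delta^2$. If $\cL$ is invertible, then
\[
\cN(\cL)\le(\gamma/\sigma)^2+4\log2\kappa.
\]

Now fix the differential equation and suppose that the scheme is stable, meaning that $\sigma$ is bounded below independently of $n$. Then $\kappa=\cO(n^2)$, and Theorem~\ref{thm:pseudo} gives a CP rank of $\cO(\log n\log(n/\epsilon))$. The solution tensor can therefore be stored to accuracy~\eqref{eq:acc} with $\cO(n\log n\log(n/\epsilon))$ degrees of freedom.

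\end{document}
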